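# The limit of regression adjustment in completely randomized experiments with many Student-t covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Matsushita and Otsu (2023) show that cross-fitted regression adjustment is asymptotically normal under weaker conditions than those known for Lin's estimator and Lei and Ding's bias correction. They illustrate this with independent $t(3)$ covariates, for which their conditions can hold only if the dimension satisfies $p=o(n^{1/3})$. We find the true limits in that design, for group sizes of order $n$ and arbitrary potential outcomes whose population residuals have bounded fourth moments. With $p=n^\gamma$ and $\gamma<1$, the uncorrected, bias-corrected and cross-fitted estimators are uniformly equivalent to the oracle adjustment when $\gamma$ is below $3/4$, $5/6$ and $7/8$, respectively, and not when it is above. Over this class of outcomes, no estimator of any kind passes $7/8$. The optimality of cross-fitting extends to $t(\nu)$ covariates with $3\le\nu<4$ and residuals with $q\ge3$ moments. The proof rests on a stochastic expansion that stays valid when the largest leverage tends to one.

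## 1. Introduction

Randomized experiments support causal conclusions without a model for the outcomes. In the design-based approach of Neyman (1923), the population is fixed and only the assignment is random. Freedman (2008) questioned regression adjustment from this viewpoint. Lin (2013) answered that, with a fixed number of covariates, fitting a separate regression in each arm does no asymptotic harm.

When the number of regressors $p$ grows with the population size $n$, the bias of Lin's estimator matters. Lei and Ding (2021) estimate its leading term and subtract it, and they also advise trimming the covariates. Chiang, Matsushita and Otsu (2023), hereafter CMO, seek a remedy that leaves the covariates untouched. They prove that a cross-fitted estimator is asymptotically normal if $\kappa^2p^{1/2}+\kappa^3p(\log p)^2\to0$, where $\kappa$ is the largest leverage. With equal leverages this allows $p$ to be nearly $n^{3/4}$.

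Trimming, however, is an issue only when leverages are unequal. CMO's simulations use independent $t(3)$ covariates, for which $\kappa$ is at least of order $\min(1,p^{2/3}n^{-1/3})$. Their theorem then stops before $n^{1/3}$, and any theory that assumes $\kappa\to0$ stops at $n^{1/2}$. This leaves open how far cross-fitting works in their design, whether its competitors really fail earlier, and whether another method could go further.

We answer all three questions. The table gives the answer for $t(3)$ covariates, in the worst case over populations whose residuals have bounded fourth moments.

| Estimator | CMO's condition requires | Exact threshold for $\gamma$ in $p=n^\gamma$ |
|---|---|---|
| Lin | $p=o(n^{1/5})$ | $3/4$ |
| Lei and Ding | $p=o(n^{2/7})$ | $5/6$ |
| Cross-fitted | $p=o(n^{1/3})$ | $7/8$ |
| Best possible | not studied | $7/8$ |

First, we expand the cross-fitted estimator in a regime where the largest leverage may tend to one. Second, we prove a matching lower bound for every estimator, including those that trim, penalize or correct higher-order bias. These two results cover $t(\nu)$ covariates with $3\le\nu<4$, residuals with $q\ge3$ moments, and $p\le n^{1-c_0}$ for any $c_0>0$. Third, for $\nu=3$ and $q=4$, we construct populations on which the other two estimators break down, and prove that they do not break down at any smaller exponent.

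### 1.1. Relationship to the literature

Several papers go beyond CMO's range under restrictions on leverage. The exactly unbiased estimator of Chang, Middleton and Aronow (2024) is analyzed under $\kappa\to0$. Song's (2025a) correction of degree $d$ reaches $p=n^{(d+2)/(d+3)}$, up to logarithms, under leverage regularity conditions. Chen, Kiesel and Woody (2026) allow a few dominant residuals but assume vanishing leverage.

Lu, Yang and Wang (2025) allow any $p=o(n)$ without a leverage condition. They instead impose variance and Lindeberg conditions on the outcomes themselves. Like CMO and Lei and Ding, we restrict only the residuals and leave the slopes free. The distinction matters in CMO's simulations, where the outcome variance grows with $p$. Our lower bound uses an outcome of order at least $\sqrt n$, so it does not apply to the class of Lu, Yang and Wang.

Our leading term divides each residual by one minus its leverage. This factor appears in the exact variance formulas of Abadie, Ghadiri, Jadbabaie and JafariNodeh (2025), whose Gram matrices do not depend on the assignment. It also appears in Chen and Feng (2027), who treat paired experiments with fixed $p$ and leverages bounded away from one. They identify extrapolation as the weakness of leave-one-out adjustment. Here $p$ grows, the Gram matrices are random, and the cost of extrapolation is shown to be unavoidable.

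The proofs borrow the small-ball method of Koltchinskii and Mendelson (2015) and standard leave-one-out arguments for random matrices (Bai and Silverstein, 2010). Dropping one unit from each arm follows Wu and Gagnon-Bartsch (2018) and Spiess (2018). Song (2025b) also uses martingales and deletion formulas for design-based least squares.

## 2. Methodology

Unit $i\in[n]=\{1,\dots,n\}$ has potential outcomes $y_i(1),y_i(0)$ and regressors $z_i=(1,x_i')'\in\mathbb R^p$. A uniformly chosen set of $n_1$ units is treated, and $T_i$ indicates treatment. Put $n_0=n-n_1$, $\pi=n_1/n$ and $Y_i=y_i(T_i)$. The target is $\tau=\mu_1-\mu_0$, where $\mu_t=n^{-1}\sum_iy_i(t)$. An estimator is any function of the covariates, the assignment and the observed outcomes.

Let $Z$ have rows $z_i'$, let $P=Z(Z'Z)^{-1}Z'$, and let $e(t)=(I-P)y(t)$ be the population residuals. Write $\hat\beta_t$ for the least squares coefficient in arm $t$, and $\hat\beta_t^{(i)}$ for the same fit without unit $i$. For a unit in arm $t$, set $\hat e_i=Y_i-z_i'\hat\beta_t$ and $\tilde e_i=Y_i-z_i'\hat\beta_t^{(i)}$. The three estimators of $\mu_1$ are

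$$
\hat\mu_1^{\rm adj}=\frac1n\sum_iz_i'\hat\beta_1,\qquad
\hat\mu_1^{\rm bc}=\hat\mu_1^{\rm adj}+\frac{n_0}{n_1^2}\sum_iT_iP_{ii}\hat e_i,
$$

$$
\hat\mu_1^{\rm cf}=\frac1n\sum_i\Big\{\frac{T_i}{\pi}Y_i-\Big(\frac{T_i}\pi-1\Big)z_i'\hat\beta_1^{(i)}\Big\}.
$$

They are due to Lin, to Lei and Ding, and to CMO, who adapt Aronow and Middleton (2013). Exchanging the arms defines $\hat\mu_0^a$, and $\hat\tau^a=\hat\mu_1^a-\hat\mu_0^a$ for $a\in\{{\rm adj},{\rm bc},{\rm cf}\}$.

An oracle who adjusts with the population least squares coefficients makes the error

$$
\mathcal L=\sum_i(T_i-\pi)\Big\{\frac{e_i(1)}{n_1}+\frac{e_i(0)}{n_0}\Big\}.
$$

We write $\sigma_L^2$ for the variance of $\sqrt n\,\mathcal L$.

## 3. Asymptotic theory

The covariate matrix $X$ is drawn once and then held fixed. The symbols $\mathbb P_T,\mathbb E_T$ refer to the assignment, and $\mathbb P_X,O_P,o_P$ refer to the draw of $X$. The following conditions are in force throughout.

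**Assumption.**

1. $\pi_0\le\pi\le1-\pi_0$ for a constant $\pi_0>0$.
2. The entries of $X$ are independent $t(\nu)$ variables with $3\le\nu<4$, independent of the assignment.
3. $2\le p\le n^{1-c_0}$ for a constant $c_0>0$.
4. For a fixed $q\ge3$, the potential outcomes belong to
$$\mathcal Y_q=\Big\{(y(1),y(0)):\ n^{-1}\textstyle\sum_i|e_i(t)|^q\le1\text{ for }t=0,1\Big\}.$$

The outcomes may depend on $X$ in any way, as they do in CMO's worst-case simulations. The results are unchanged by invertible affine transformations of the covariates.

We call $\hat\tau$ *oracle equivalent* if, for every $\epsilon>0$,

$$
\sup_{\mathcal Y_q}\mathbb P_T\big(\sqrt n\,|\hat\tau-\tau-\mathcal L|>\epsilon\big)=o_P(1).
$$

The critical exponent and the associated error scale are

$$
\gamma^*=\nu\Big(\frac34-\frac1{2q}\Big)-1,\qquad \rho_n=\Big(\frac p{n^{\gamma^*}}\Big)^{2/\nu}.
$$

For $\nu=3$ and $q=4$, we have $\gamma^*=7/8$.

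### 3.1. Stochastic expansion

Define

$$
\mathcal L^*=\sum_i\frac{T_i-\pi}{1-P_{ii}}\Big\{\frac{e_i(1)}{n_1}+\frac{e_i(0)}{n_0}\Big\}.
$$

**Theorem 1.** *Under the Assumption:*

*(i) For every $\epsilon>0$,*
$$\sup_{\mathcal Y_q}n\,\mathbb E_T(\hat\tau^{\rm cf}-\tau-\mathcal L^*)^2=O_P\big(n^\epsilon(p/n)^{2/3}\big).$$

*(ii) The leading term satisfies*
$$\sup_{\mathcal Y_q}n\,\mathbb E_T(\mathcal L^*-\mathcal L)^2=O_P(\rho_n^2+p^2/n^2).$$

*Hence the worst-case root mean squared error of $\hat\tau^{\rm cf}$ is $O_P(n^{-1/2}(1+\rho_n))$, and $\hat\tau^{\rm cf}$ is oracle equivalent if $p=o(n^{\gamma^*})$.*

Since $\mathcal L^*$ has mean zero, the bias of cross-fitting is $o_P(n^{-1/2})$ throughout the range in the Assumption. Only the variance caused by the factors $1/(1-P_{ii})$ can prevent oracle equivalence. When $\gamma^*\ge1$, as for $\nu=3$ and $q\ge6$, oracle equivalence holds in the whole range.

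### 3.2. A lower bound for all estimators

**Theorem 2.** *Under the Assumption, there is $c>0$ such that the following holds for each fixed $K>0$. With $\mathbb P_X$-probability at least $1-\exp(-cK^{-\nu/2})-o(1)$, every estimator $\hat\tau$ satisfies*

$$
\sup_{\mathcal Y_q}\mathbb P_T\big(\sqrt n\,|\hat\tau-\tau|\ge K\rho_n\big)\ge\frac{1-\pi}2 .
$$

*Consequently, an oracle equivalent estimator exists if and only if $p=o(n^{\gamma^*})$, and in that case $\hat\tau^{\rm cf}$ is one.*

When $\rho_n\to\infty$, no estimator is uniformly $\sqrt n$-consistent on $\mathcal Y_q$, and cross-fitting still attains the best possible rate $\rho_n/\sqrt n$.

The proof changes the treated outcome of one unit with an extreme covariate. The population regression absorbs almost all of the change, so the residuals stay within the class. If that unit is assigned to control, the change leaves no trace in the data. In both populations, the two potential residuals have correlation tending to one and satisfy the Lindeberg condition. They therefore meet all of CMO's standing assumptions other than the one on leverage.

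### 3.3. Comparison of the three estimators

**Theorem 3.** *Let the Assumption hold with $\nu=3$, $q=4$ and $p=\lceil n^\gamma\rceil$, where $0<\gamma<1$. Put $\gamma_{\rm adj}=3/4$ and $\gamma_{\rm bc}=5/6$, and let $a\in\{{\rm adj},{\rm bc}\}$.*

*(i) If $\gamma<\gamma_a$, then $\hat\tau^a$ is oracle equivalent.*

*(ii) If $\gamma_a<\gamma<7/8$, then for some $\delta>0$,*
$$\sup_{\mathcal Y_4}\mathbb P_T\big(\sqrt n\,|\hat\tau^a-\tau|\ge n^\delta\big)=1-o_P(1).$$

For $\gamma\ge7/8$, Theorem 2 rules out oracle equivalence. We do not settle the boundary cases $\gamma=\gamma_a$.

The three thresholds have different causes. Lin's estimator is biased by small leverage differences among ordinary units. The correction of Lei and Ding removes the leading part of that bias, but it is inaccurate for the roughly $p/\sqrt n$ units whose leverage is of order one. Cross-fitting handles those units too, and is stopped only by the few most extreme ones.

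### 3.4. Variance estimation

The HC3 variance estimator is

$$
\hat\sigma^2_{\rm HC3}=\sum_{t=0,1}\frac n{n_t(n_t-1)}\sum_{i:T_i=t}\tilde e_i^2 .
$$

CMO's modified version, mHC3, adds sums of $P_{ii}\tilde e_i^2$ and $P_{ij}^2\tilde e_i\tilde e_j$ with coefficients that are $O(1/n)$. Both remain usable up to the limit in Theorem 2.

**Corollary 1.** *Let the Assumption hold with $p=o(n^{\gamma^*})$, and fix $s_0>0$. Uniformly over populations in $\mathcal Y_q$ with $\sigma_L^2\ge s_0$, and in $\mathbb P_X$-probability, the law of $\sqrt n(\hat\tau^{\rm cf}-\tau)/\sigma_L$ tends to $N(0,1)$. In the same sense, Wald intervals based on HC3 or mHC3 have asymptotically at least nominal coverage.*

## Appendix A. Mathematical appendix

**Notation.** We write $A\lesssim B$ if $A\le CB$ for a constant $C$ independent of $n$. The exponent $r$ lies in $(4/3,3/2)$. We write $A\prec B$ if, for every $\epsilon>0$ and all $r$ close enough to $3/2$,
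$$\sup_{\mathcal Y_q}\mathbb P_T(A>n^\epsilon B)=o_P(1).$$
For non-random quantities this means $A\le n^\epsilon B$ for large $n$. We pass from bounds on expectations to such statements by Markov's inequality. Moment bounds are uniform in the fixed sets, vectors and matrices involved.

Rescale the covariates to unit variance, and put

$$
h_i=\|z_i\|^2/n,\qquad d_i=h_i-p/n,\qquad H=\{i:h_i>1\},\qquad \lambda=(np)^{2/\nu}/n .
$$

Then $\rho_n=n^{1/q-1/2}\lambda$ and $\lambda\le n^{1/3}(p/n)^{2/3}$.

For the upper bounds it suffices to treat one arm. Adding a vector $Zb$ to $y(1)$ does not change the errors of the three estimators. We may therefore take $y(1)=e$, where $Z'e=0$ and $\|e\|_m\le n^{1/m}$ for $1\le m\le q$.

All fitting sets $S\subset[n]$ have at least $\pi_0n/2$ elements, and $\mathbb E_k$ averages over sets of size $k$. We abbreviate $S\setminus\{j\}$ and $S\cup\{j\}$ to $S-j$ and $S+j$. Define

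$$
G_S=\sum_{i\in S}z_iz_i',\qquad\theta_S=\operatorname{tr}G_S^{-1},\qquad w_S=\sum_{i\in S}z_ie_i,\qquad\hat\beta_S=G_S^{-1}w_S .
$$

Given $S$, let $g_j=z_j'G_{S-j}^{-1}z_j$, $\hat e_j=e_j-z_j'\hat\beta_S$ and $\tilde e_j=e_j-z_j'\hat\beta_{S-j}$. For $S=[n]$ we write $g_j^*$, so that $1+g_j^*=1/(1-P_{jj})$. For $j\in S$, the Sherman–Morrison formula gives

$$
\hat\beta_S-\hat\beta_{S-j}=G_S^{-1}z_j\tilde e_j,\qquad G_S^{-1}z_j=\frac{G_{S-j}^{-1}z_j}{1+g_j},\qquad \hat e_j=\frac{\tilde e_j}{1+g_j}.\tag{A.1}
$$

By Lemma 3, there is an event $\Omega$ with $\mathbb P_X(\Omega)\to1$ on which, for all $S$ and $j$,

$$
G_S\succeq cnI,\qquad \sum_i\frac{z_iz_i'}{1+h_i}\preceq Cn\log n\,I,\qquad g_j\le Ch_j,\qquad 1+g_j\ge\frac{1+h_j}{C\log n}.\tag{A.2}
$$

We work on $\Omega$. A plain $\mathbb E$ integrates over $X$, restricted to $\Omega$ when inverse Gram matrices appear. To integrate a nonnegative quantity involving $G_S^{-1}$ over rows outside $S$, we first enlarge $\Omega$ to $\{G_S\succeq cnI\}$, which is independent of those rows.

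Two facts about sampling are used repeatedly. For any constants $c_i$ and any function $\phi$,

$$
\operatorname{Var}_k\Big(\sum_{i\in S}c_i\Big)\le\sum_ic_i^2,\qquad \mathbb E_k\sum_{j\in S}\phi(S-j,j)=\frac k{n-k+1}\,\mathbb E_{k-1}\sum_{j\notin S}\phi(S,j).\tag{A.3}
$$

Let $Q=\sum_ih_ie_i^2$. Since $Z'e=0$, (A.3) gives $\mathbb E_k\|w_S\|^2\le nQ$. Also $cn\|\hat\beta_S\|^2\le\hat\beta_S'G_S\hat\beta_S\le\|e\|^2\le n$. Thus (A.2) yields

$$
\mathbb E_k\sum_i\frac{(z_i'\hat\beta_S)^2}{1+h_i}\lesssim Q\log n,\qquad \max_S\sum_{j\notin S}\frac{\tilde e_j^2}{1+h_j}\lesssim n\log n.\tag{A.4}
$$

### A.1. Proof of Theorem 1

#### A.1.1. Proof of (i)

Put $\eta=(p/n)^{2/3}$. By Hölder's inequality and Lemma 1(d),
$$Q\le p+\|d\|_3\|e\|_3^2\le p+n^{2/3}\|d\|_2\prec n\eta.$$
For $i\notin S$, set $b_i(S)=z_i'\hat\beta_S+g_i^*e_i$. If $S$ is the treated set, then

$$
\hat\mu_1^{\rm cf}-\mu_1=\frac1{n_1}\sum_i(T_i-\pi)\Big\{\frac{e_i}{1-P_{ii}}-b_i(S-i)\Big\}.
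$$

By Lemma 4, it is enough to prove $A_k+B_k\prec n\eta$ for $k\in\{n_1-1,n_1-2\}$, where

$$
A_k=\mathbb E_k\sum_{i\notin S}b_i(S)^2,\qquad B_k=\mathbb E_k\sum_{i,j\notin S,\ i\ne j}\{b_i(S+j)-b_i(S)\}^2.\tag{A.5}
$$

Let $A_k^H$ and $B_k^H$ denote the parts with $i\in H$.

*Step 1: units outside $H$.* Here $(g_i^*e_i)^2\lesssim h_ie_i^2$, so (A.4) gives $A_k-A_k^H\prec n\eta$. By (A.1), (A.2) and (A.4),

$$
B_k-B_k^H\lesssim n\log n\;\mathbb E_k\sum_{j\notin S}\frac{\|G_S^{-1}z_j\|^2\tilde e_j^2}{(1+g_j)^2}\lesssim(\log n)^3\,\mathbb E_k\sum_{j\notin S}\frac{h_j\tilde e_j^2}{(1+h_j)^2}\prec n\eta .
$$

*Step 2: increments for units in $H$.* For $k\le l\le n-2$, define

$$
\omega_l=\mathbb E_l\max_{j\notin S}\sum_{i\in H\setminus(S+j)}(z_i'G_S^{-1}z_j)^2 .
$$

This quantity does not involve $e$. By (A.1), (A.2) and the second bound in (A.4), $B_l^H\lesssim n(\log n)^3\omega_l$. Lemma 2, applied conditionally on the rows in $S$, gives $\mathbb E\omega_l\prec\eta(n-l)/n$. Markov's inequality, applied to $\omega_k$ and to the weighted sum of the $\omega_l$, gives

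$$
B_k^H\prec n\eta,\qquad\sum_{l=k}^{n-2}\frac{nB_l^H}{(n-l)(n-l-1)}\prec n\eta.\tag{A.6}
$$

*Step 3: predictions for units in $H$.* Fix $i\in H$. Start from $S_{n-1}=[n]-i$ and delete uniformly chosen units one at a time, obtaining sets $S_l$ of size $l$. Let $\mathbb E^i$ denote expectation over this process.

Because $Z'e=0$, we have $b_i(S_{n-1})=0$. Put $\xi_l=b_i(S_l)-b_i(S_{l+1})$ and $m_l=\mathbb E^i[\xi_l\mid S_{l+1}]$. The variables $\xi_l-m_l$ are martingale differences, so

$$
A_k^H\le\sum_{i\in H}\mathbb E^ib_i(S_k)^2\le2\sum_{i\in H}\sum_{l=k}^{n-2}\mathbb E^i\xi_l^2+2n\sum_{i\in H}\sum_{l=k}^{n-2}\mathbb E^im_l^2.\tag{A.7}
$$

The set $S_l$ is a uniform $l$-set conditioned to omit $i$. Given $S_l$, the unit deleted last is uniform among $n-l-1$ candidates. Hence the first double sum equals the sum in (A.6).

For the second, write $S=S_{l+1}$. By (A.1) and the normal equations $\sum_{j\in S}z_j\hat e_j=0$,

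$$
m_l=-\frac1{l+1}\sum_{j\in S}z_i'G_S^{-1}z_j(1+g_j)\hat e_j=-\frac1{l+1}\sum_{j\in S}z_i'G_S^{-1}z_j(g_j-\theta_S)\hat e_j .
$$

As $\sum_{j\in S}\hat e_j^2\le n$, the Cauchy–Schwarz inequality bounds the second term of (A.7) by $C\sum_lJ_l$, where

$$
J_l=\sum_{i\in H}\mathbb E^i\sum_{j\in S}(z_i'G_S^{-1}z_j)^2(g_j-\theta_S)^2 .
$$

Again $J_l$ does not involve $e$.

The matrix $G_{S-j}^{-1}-G_S^{-1}$ has rank one, so $0\le\theta_{S-j}-\theta_S\lesssim1/n$. Lemma 1(b) therefore gives

$$
\mathbb E|g_j-\theta_S|^r\prec pn^{-3/2}.\tag{A.8}
$$

By (A.1), $\|G_S^{-1}z_j\|^2\lesssim1/\{n(1+g_j)\}$. Since $\theta_S\le1$ for large $n$, we also have $(g_j-\theta_S)^2/(1+g_j)\le|g_j-\theta_S|^r$. Now integrate over $z_i$, using Lemma 1(c) with $\psi=1\{h>1\}$, and apply (A.8):

$$
\mathbb EJ_l\prec n^2\cdot n^{-1/2}\cdot n^{-1}\cdot pn^{-3/2}=p/n .
$$

Thus $\sum_lJ_l\prec p\le n\eta$, which completes the proof. ∎

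#### A.1.2. Proof of (ii)

By (A.2) and (A.3), each arm contributes at most a constant times

$$
\frac1n\sum_ih_i^2e_i^2\le\frac{2p^2}{n^2}+2n^{2/q-1}\|d\|_2^2.\tag{A.9}
$$

Lemma 1(d) shows that the last term is $O_P(\rho_n^2)$. The final assertions of the theorem follow because $\sigma_L^2\lesssim1$ on $\mathcal Y_q$. ∎

### A.2. Proof of Theorem 2

*An extreme unit.* Set $M^2=24Kn\lambda$, so that $p/M^2\to0$. For each covariate, consider the event that its square lies in $(M^2,4M^2]$ while the rest of $\|z\|^2$ is at most $M^2$. These $p-1$ events are disjoint, and so

$$
\mathbb P_X(M^2\le\|z\|^2\le5M^2)\gtrsim pM^{-\nu}\gtrsim K^{-\nu/2}/n .
$$

This probability is also at most $p/M^2=o(1)$. With probability at least $1-\exp(-cK^{-\nu/2})$, some row lies in this window. Let $i$ be the first such row and condition on $(i,z_i)$. The other rows remain independent, each with density at most $2$ relative to its original law.

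By Lemma 1(a) and inequality (A.13) below, $\sum_{j\ne i}(z_j'z_i)^2\le3n\|z_i\|^2$ with probability tending to one. The Cauchy–Schwarz inequality then gives

$$
g_i^*\ge\frac{\|z_i\|^4}{z_i'G_{[n]-i}z_i}\ge\frac{M^2}{3n}.
$$

This also proves the lower bound on $\kappa$ quoted in the introduction.

Put $v_i=0$ and $v_j=z_j'G_{[n]-i}^{-1}z_i$ for $j\ne i$. By (A.1), $|v_j|\le|z_j'G_{[n]-i-j}^{-1}z_i|$. Since $M=O(n^{(2-c_0)/3})$, Lemma 1(a) gives, for $r$ close to $3/2$,

$$
\mathbb E\|v\|_{2r}^{2r}\lesssim n(M/n)^{2r}\to0.
$$

As $q>2r$, we have $\|v\|_q\le1$ with probability tending to one. Let $\iota_i$ be the $i$th coordinate vector. Then $(I-P)\iota_i=(\iota_i-v)/(1+g_i^*)$, so

$$
\|(I-P)\iota_i\|_q\le6n/M^2 .
$$

*Two populations.* Let $e^0$ be an extreme point of the polytope $\{e:Z'e=0,\ \|e\|_\infty\le1/2\}$. At least $n-p$ of its coordinates equal $\pm1/2$. Take $y(0)=e^0$ in both populations, and

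$$
y(1)=e^0\quad\text{or}\quad y(1)=e^0+\Delta\iota_i,\qquad\text{where }\Delta=\frac{n^{1/q}M^2}{12n}.
$$

Both belong to $\mathcal Y_q$. Their treated residuals differ by a vector of Euclidean norm $\Delta(1+g_i^*)^{-1/2}=O(n^{1/q}\lambda^{1/2})=o(\sqrt n)$. This justifies the remarks after the theorem.

The two treatment effects differ by $\Delta/n=2K\rho_n/\sqrt n$, and the data coincide whenever $T_i=0$. On that event, any estimate misses at least one of the two effects by at least $K\rho_n/\sqrt n$. The two error probabilities therefore sum to at least $1-\pi$, which proves the displayed bound.

Finally, suppose $\rho_n$ stays away from zero along a subsequence. By Chebyshev's inequality, for large $K$ we have $\mathbb P_T(\sqrt n|\mathcal L|\ge K\rho_n/2)\le\pi_0/4$ throughout $\mathcal Y_q$. The displayed bound then excludes oracle equivalence. The converse is Theorem 1. ∎

### A.3. Proof of Theorem 3

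Here $\gamma<7/8$, so $\hat\tau^{\rm cf}$ is oracle equivalent. It remains to compare

$$
D^a=\frac{n_1^2}{n_0}(\hat\mu_1^{\rm cf}-\hat\mu_1^a)
$$

with $\sqrt n$. Let $S$ be the treated set. We have $\sum_{j\in S}\hat e_j=0$ and $z_j'(\hat\beta_S-\hat\beta_{S-j})=g_j\hat e_j$ for $j\in S$. Hence

$$
D^{\rm adj}=\sum_{j\in S}\pi g_j\hat e_j,\qquad D^{\rm bc}=\sum_{j\in S}(\pi g_j-P_{jj})\hat e_j,
$$

and any constant may be subtracted from the coefficients.

Put $N=p/\sqrt n$ and $\bar p=\max(p,n^{3/4})$. Lemma 1(d) gives $Q\le p+\sqrt n\|d\|_2\prec\bar p$. Suppose coefficients $c_j$ satisfy $|c_j|\lesssim1+h_j$ and $\sum_{j\in S}|c_j|^r\prec U$, where $U$ is a power of $n$. Then

$$
\Big|\sum_{j\in S}c_j\hat e_j\Big|\prec n^{1/3}U^{2/3}+(U\bar p)^{1/2}.\tag{A.10}
$$

To see this, write $\hat e_j=(e_j-z_j'\hat\beta_{S-j})/(1+g_j)$. Hölder's inequality bounds the part with $e_j$ by the first term. For the other part, note that $c_j^2/(1+h_j)\lesssim|c_j|^r$, and apply the Cauchy–Schwarz inequality with (A.2)–(A.4).

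We next replace the coefficients by functions of $d_j$. Lemma 5, applied to $S$ and to $[n]$, gives

$$
\pi g_j=\pi\theta_S+d_j+\varepsilon_j,\qquad g_j^*=\theta_{[n]}+d_j+\varepsilon_j^*,\qquad\sum_{j\in S}(|\varepsilon_j|^r+|\varepsilon_j^*|^r)\prec\bar p^{5/2}/n^2 .
$$

Now $P_{jj}=f(g_j^*)$, where $f(x)=x/(1+x)$ has bounded first and second derivatives on $[-1/2,\infty)$. Since $\theta_{[n]}\lesssim p/n$,

$$
|P_{jj}-f(\theta_{[n]})-f(d_j)|\lesssim|\varepsilon_j^*|+(p/n)|d_j| .
$$

By Lemma 1(b), $\sum_j|pd_j/n|^r\prec p^{5/2}/n^2$. Define $\chi^{\rm adj}(x)=x$ and $\chi^{\rm bc}(x)=x-f(x)=x^2/(1+x)$. Applying (A.10) with $U=\bar p^{5/2}/n^2$ gives

$$
\Big|D^a-\sum_{j\in S}\chi^a(d_j)\hat e_j\Big|\prec\bar p^{7/4}/n.\tag{A.11}
$$

For $\gamma\le5/6$, the right side is $O(n^{11/24})$.

#### A.3.1. Proof of (i)

For Lin's estimator, apply (A.10) to $c_j=g_j-\theta_S$. By (A.8) we may take $U=N$, so $|D^{\rm adj}|\prec p^{2/3}+(N\bar p)^{1/2}$. Both exponents are below $1/2$ when $\gamma<3/4$.

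For the bias-corrected estimator, let $\psi_j=\min(1,d_j^2)$. By (A.2), $\chi^{\rm bc}(d_j)/(1+g_j)\lesssim\psi_j\log n$. In view of (A.11), it suffices to bound $\mathbb E_T\sum_{j\in S}\psi_j|\tilde e_j|$.

Put $k=n_1-1$. For a set $S$ of size $k$, let $R_S=kG_S^{-1}-I$, so that $\hat\beta_S=(w_S+R_Sw_S)/k$. By (A.3), the expectation is at most a constant times

$$
\sum_i\psi_i|e_i|+\frac1n\sum_i\psi_i\,\mathbb E_k|z_i'w_S|+\frac1n\mathbb E_k\big[\Gamma_S\|w_S\|\big],\tag{A.12}
$$

where $\Gamma_S=\sup_{\|u\|\le1}\sum_{i\notin S}\psi_i|z_i'R_Su|$.

Since $w_S$ has mean zero, (A.3) and $\|e\|_4\le n^{1/4}$ give

$$
\frac1n\mathbb E_k|z_i'w_S|\le h_i|e_i|+n^{1/4}\Big(\sum_{j\ne i}|z_i'z_j/n|^{2r}\Big)^{1/(2r)} .
$$

By Lemma 1(a), the conditional mean of the last term given $z_i$ is $\prec n^{1/12}h_i^{1/2}$. Lemma 1(c) gives $\mathbb E\sum_i\psi_i(1+h_i)^{4/3}\prec N$. By Hölder's inequality, the first two terms of (A.12) are therefore $\prec n^{1/4}N^{3/4}+n^{1/12}N$.

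For the third term, condition on the rows in $S$ and note that $\|R_S\|\lesssim1$. For each $u$, the sum defining $\Gamma_S$ has mean at most
$$Cn(\mathbb E\psi)^{1/2}\|\mathbb E\psi zz'\|^{1/2}\prec\sqrt p.$$
Inequality (A.14) below, Lemma 1(c) and Lemma 5 then give

$$
\mathbb E\Gamma_S^2\prec p+n^{1/2}\,\mathbb E\|R_S\|_F^2\prec\bar p^2n^{-1/2}.
$$

Since $\mathbb E_k\|w_S\|^2\prec n\bar p$, the third term is $\prec\bar p^{3/2}n^{-3/4}$. All these bounds have exponents below $1/2$ when $\gamma<5/6$. ∎

#### A.3.2. Proof of (ii)

Fix a small $\delta>0$ and a level $\zeta\in[pn^{-3/2},n^{-\delta}]$. Put $s=(p/\zeta)^{2/3}/n\le1$. The example is a multiple of

$$
y_i(1)=y_i=1\{d_i>s\},\qquad y_i(0)=0 .
$$

We prove bounds under the joint law of $(X,T)$. Fubini's theorem turns them into statements conditional on $X$.

*Number of affected units.* Lemma 1(b) gives $\mathbb P_X(d_i>s)\prec\zeta$. Conversely, consider the event that one covariate has $x^2-1>2ns$, no other does, and the remaining terms $x^2-1$ sum to more than $-ns$. The last two requirements have probability tending to one, because $p(ns)^{-r}\to0$ for $r$ near $3/2$. Summing over the covariates gives $\mathbb P_X(d_i>s)\gtrsim p(ns)^{-3/2}=\zeta$. Hence at least $cn\zeta$ treated units have $y_i=1$, with probability tending to one.

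*Size of the error.* Let $\hat\alpha_S$ be the least squares coefficient of $y$ on the rows in $S$. Then

$$
\sum_{j\in S}\chi^a(d_j)\hat e_j=\sum_{j\in S}\frac{\chi^a(d_j)}{1+g_j}\,y_j-\sum_{j\in S}\frac{\chi^a(d_j)}{1+g_j}\,z_j'\hat\alpha_{S-j}.
$$

Suppose that $a={\rm adj}$ or $s=1$. Since $g_j\le Ch_j$, each nonzero term of the first sum is at least $cs$. That sum is therefore $\gtrsim n\zeta s=p^{2/3}\zeta^{1/3}$.

In the second sum, the coefficients are at most $C\log n\min(1,|d_j|)$ in absolute value. The vector $\hat\alpha_{S-j}$ is independent of $z_j$, and $\|\hat\alpha_{S-j}\|^2\lesssim n^{-1}\sum_{i\ne j}y_i$. Apply Hölder's inequality with exponents $2r$ and $2r/(2r-1)$, followed by Lemma 1(a) and (b). This shows that the second sum is $\prec p^{2/3}\zeta^{1/2}$ in absolute value. Consequently, with probability tending to one,

$$
\sum_{j\in S}\chi^a(d_j)\hat e_j\gtrsim p^{2/3}\zeta^{1/3}.
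$$

*Size of the residuals.* Centering does not change $e=(I-P)y$. Let $y_i^\circ=y_i-\mathbb Ey_i$, and let $\alpha_j$ be the coefficient of $y^\circ$ fitted on $[n]-j$. Then $e_j=(y_j^\circ-z_j'\alpha_j)/(1+g_j^*)$.

We have $\max_j\|\alpha_j\|^2\lesssim\|y^\circ\|^2/n\prec\zeta$. By symmetry $\mathbb Ez_iy_i^\circ=0$, so $\|Z'y^\circ\|^2$ and $\sum_i\|z_iy_i^\circ\|^2$ both have mean at most $np$. Since $\|\alpha_j\|\lesssim(\|Z'y^\circ\|+\|z_jy_j^\circ\|)/n$, this gives $\max_j\|\alpha_j\|^2\prec p/n$ as well.

The event that $\alpha_j$ obeys these two bounds is independent of $z_j$. Using (A.2) and integrating over $z_j$ with Lemma 1(a), we obtain

$$
\|e\|_4^4\prec n\zeta+n^{3/2}\min(\zeta,p/n)^2 .
$$

*Choice of level.* First let $a={\rm adj}$ and $3/4<\gamma\le5/6$. Take $\zeta=n^{-\delta}$, so that $\|e\|_4^4\prec p^2n^{-1/2}$. Multiplying $y$ by $n^{3/8-\delta}p^{-1/2}$ places the population in $\mathcal Y_4$ with probability tending to one. For small $\delta$, (A.11) gives
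$$D^{\rm adj}\gtrsim n^{3/8-4\delta/3}p^{1/6}\ge n^{1/2+2\delta}.$$

Next let $5/6<\gamma<7/8$, with either value of $a$. Take $\zeta=pn^{-3/2}$, so that $s=1$ and $\|e\|_4^4\prec n\zeta$. Multiplying $y$ by $n^{-\delta}\zeta^{-1/4}$ again places the population in $\mathcal Y_4$. The sum in (A.11) is now $\gtrsim p^{3/4}n^{-1/8-\delta}$. For small $\delta$, this exceeds $n^{1/2+2\delta}$ because $\gamma>5/6$. It exceeds the remainder $p^{7/4}/n$ by a power of $n$ because $\gamma<7/8$.

In both cases the control arm contributes no error, and $\hat\tau^{\rm cf}$ is uniformly $\sqrt n$-consistent. The claim follows. ∎

### A.4. Proof of Corollary 1

The finite population central limit theorem (Hájek, 1960) says that a standardized sample mean is asymptotically normal if the sampling fraction stays away from zero and one and each squared deviation is uniformly negligible relative to their sum. It applies to $\mathcal L$, because $\max_i|e_i(t)|\le n^{1/q}$ and $\sigma_L^2\ge s_0$. Theorem 1 transfers the limit to $\hat\tau^{\rm cf}$.

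By (A.3), (A.9) and the bound on $A_{n_1-1}$,

$$
\mathbb E_T\sum_{j\in S}(\tilde e_j-e_j)^2\lesssim A_{n_1-1}+\sum_ih_i^2e_i^2=o_P(n)
$$

uniformly over $\mathcal Y_q$. The variance of $\sum_{j\in S}e_j^2$ is at most $n^{1+2/q}=o(n^2)$. Hence HC3 differs negligibly from $\|e(1)\|^2/n_1+\|e(0)\|^2/n_0$, which is at least $(1-1/n)\sigma_L^2$.

Since $\sum_jP_{ij}^2=P_{ii}$, the extra terms of mHC3 are bounded by $Cn^{-1}\sum_iP_{ii}\tilde e_i^2$. As $P_{ii}\le\min(1,Ch_i)$, each arm contributes at most $Cn^{-1}\{Q+\sum_{j\in S}(\tilde e_j-e_j)^2\}$, which is negligible. ∎

### A.5. Auxiliary lemmas

For independent centered variables $W_i$ and $1\le r\le2$, von Bahr and Esseen (1965) show that

$$
\mathbb E\Big|\sum_iW_i\Big|^r\le2\sum_i\mathbb E|W_i|^r.\tag{A.13}
$$

For independent random vectors $W_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

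$$
\mathbb E\sup_{\|u\|\le1}\Big|\sum_i\big(|W_i'u|-\mathbb E|W_i'u|\big)\Big|^2\le16\sum_i\mathbb E\|W_i\|^2.\tag{A.14}
$$

In Lemma 1(a)–(c), $z$, $h$ and $d$ refer to a generic row, and $z_{(a)}$ is its $a$th coordinate.

**Lemma 1.**

*(a) For fixed $u$, $\mathbb E|z'u|^{2r}\lesssim\|u\|^{2r}$ and $\mathbb E[(z'u)^4/(1+h)^4]\prec n^{1/2}\|u\|^4$.*

*(b) For fixed symmetric $A$,*
$$\mathbb E|z'Az-\operatorname{tr}A|^r\lesssim\sum_a|A_{aa}|^r+\|A\|_F^r.$$
*The right side is at most $2\operatorname{tr}A^r$ if $A\succeq0$. In particular, $\mathbb E|d|^r\lesssim pn^{-r}\prec pn^{-3/2}$.*

*(c) If $\psi$ is a function of $h$ with $0\le\psi\le\min(1,4d^2)$, then $\mathbb E\psi(1+h)^r\prec pn^{-3/2}$ and $\|\mathbb E\psi zz'\|\prec n^{-1/2}$. This covers $\psi=1\{h>1\}$.*

*(d) $\|(d_1,\dots,d_n)\|_2=O_P(\lambda)$.*

*Proof.* (a) After multiplying $z$ by an independent random sign, its coordinates have independent symmetric signs. The Khintchine and Minkowski inequalities give the first bound. Conditioning on absolute values bounds the second expectation by $3\|u\|^4\max_a\mathbb E[z_{(a)}^4/(1+h)^4]$. The integrand is at most $n^{2-r}|z_{(a)}|^{2r}$.

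(b) Apply (A.13) to the diagonal part. The off-diagonal part has mean zero and variance at most $2\|A\|_F^2$. For $A\succeq0$, use Jensen's inequality and $r\le2$.

(c) The first bound follows from $\psi(1+h)^r\lesssim|d|^r$. By symmetry, $\mathbb E\psi zz'$ is diagonal. Its first entry is $\mathbb E\psi$. By exchangeability, the others are at most $n\mathbb E[\psi h]/(p-1)$.

(d) With probability $1-O(K^{-\nu})$, no entry of $X$ exceeds $m=K(np)^{1/\nu}$ in absolute value. After truncation at $m$, the mean of $n^2\sum_id_i^2$ is at most $C(np\,m^{4-\nu}+np^2m^{4-2\nu})$. For $K\ge1$ this is at most $Cm^4$. ∎

**Lemma 2.** *For a fixed set $V\subset[n]$ and a fixed symmetric matrix $B$ with $\|B\|\lesssim1/n$,*

$$
\mathbb E\max_{j\in V}\sum_{i\in V\cap H,\ i\ne j}(z_i'Bz_j)^2\prec\frac{|V|}n\Big(\frac pn\Big)^{2/3}.
$$

*Proof.* Let $\Phi=(z_i'z_l/n)_{i,l\in V\cap H}$. By concavity, $\operatorname{tr}\Phi^r\le\sum_i\{(\Phi^2)_{ii}\}^{r/2}$. Given $z_i$ with $h_i>1$, the mean of $(\Phi^2)_{ii}$ is at most $h_i^2+h_i\le2h_i^2$. Lemma 1(c) therefore gives
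$$\mathbb E\operatorname{tr}\Phi+\mathbb E\operatorname{tr}\Phi^r\prec|V|pn^{-3/2}.$$

The $j$th sum equals $z_j'A_jz_j$, where $A_j=\sum_{i\in V\cap H,\,i\ne j}Bz_iz_i'B$ is independent of $z_j$. The ordered eigenvalues of $A_j$ are at most $C/n$ times those of $\Phi$. The maximum is at most

$$
\max_j\operatorname{tr}A_j+\Big(\sum_{j\in V}|z_j'A_jz_j-\operatorname{tr}A_j|^r\Big)^{1/r}.
$$

By Lemma 1(b), its mean is

$$
\lesssim\frac{\mathbb E\operatorname{tr}\Phi}n+\frac{(|V|\,\mathbb E\operatorname{tr}\Phi^r)^{1/r}}n\prec\frac{|V|}n\,\frac p{n^{3/2}}+\Big(\frac{|V|}n\Big)^{4/3}\Big(\frac pn\Big)^{2/3}.
$$

Both terms are at most the claimed bound. ∎

**Lemma 3.** *With $\mathbb P_X$-probability tending to one, (A.2) holds for all $j$ and all fitting sets of size at least $\pi_0n/2$.*

*Proof.* Let $u=(u_0,\bar u')'$ be a unit vector. If $\|\bar u\|\le1/2$, Chebyshev's inequality gives $\mathbb P_X(|z'u|\le1/4)\le4\|\bar u\|^2$. A Student variable is normal given a random variance $W$ with $\mathbb EW^{-1/2}<\infty$. Conditioning on these variances and using Jensen's inequality gives $\mathbb P_X(|z'u|\le s)\lesssim s/\|\bar u\|$. Combining the two bounds, there is $s>0$ with $\sup_u\mathbb P_X(|z'u|\le s)\le\pi_0/8$.

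These slabs form a class of VC dimension $O(p)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{p/n})$ (Vershynin, 2018, Theorem 8.3.23). So, with probability tending to one, every slab contains at most $\pi_0n/4$ rows. Then $G_S\succeq(s^2\pi_0n/4)I$ for every fitting set, and hence $g_j\le Ch_j$.

The matrices $z_iz_i'/\{n(1+h_i)\}$ are independent and positive semidefinite, with norm at most one and total mean at most $I$. For such matrices, the sum has norm above $x\ge3$ with probability at most $p(3/x)^x$ (Tropp, 2012). Taking $x=\log n$ gives the second bound in (A.2).

That bound for rows outside $H$, and Lemma 2 with $B=I/n$ for rows in $H$, give
$$\sum_{i\ne j}(z_i'z_j/n)^2\le Ch_j\log n+1$$
for all $j$, with probability tending to one. By the Cauchy–Schwarz inequality, $g_j\ge g_j^*\ge h_j^2/(Ch_j\log n+1)$. This implies the last bound. ∎

**Lemma 4.** *Let $b_i(S)$, $i\notin S$, be arbitrary real numbers, and define $A_k,B_k$ by (A.5). If $S$ is the treated set and $F=\sum_i(T_i-\pi)b_i(S-i)$, then*

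$$
\mathbb E_TF^2\lesssim A_{n_1-1}+B_{n_1-1}+B_{n_1-2}.
$$

*Proof.* Write $F=F_1-F_2$, where

$$
F_1=\frac1n\sum_{j\in S,\,i\notin S}\{b_j(S-j)-b_i(S-j)\},\qquad F_2=\frac1n\sum_{j\in S,\,i\notin S}\{b_i(S)-b_i(S-j)\}.
$$

The Cauchy–Schwarz inequality and (A.3) give $\mathbb E_TF_2^2\lesssim B_{n_1-1}$.

Given $S$, choose uniformly a list of $m=\min(n_1,n_0)$ disjoint pairs, each with one treated and one control unit. In this proof, $\mathbb E$ averages over $S$ and the pairs. Let pair $a$ be $\{i_a<j_a\}$, and let $\sigma_a=\pm1$ record whether $i_a$ is treated. Given the pairs and the assignments of the unpaired units, the $\sigma_a$ are independent fair signs.

Put $\phi_a=(b_{i_a}-b_{j_a})(S\setminus\{i_a,j_a\})$, which does not depend on $\sigma_a$. Then

$$
\mathbb E\Big[\sum_a\sigma_a\phi_a\,\Big|\,S\Big]=\frac{mn}{n_1n_0}F_1,\qquad\frac{mn}{n_1n_0}\ge1 .
$$

Let $\partial_c$ denote half the difference between the values at $\sigma_c=1$ and $\sigma_c=-1$. For $a\ne c$, we have $\mathbb E\sigma_a\sigma_c\phi_a\phi_c=\mathbb E\,\partial_c\phi_a\,\partial_a\phi_c$, the usual integration by parts on the discrete cube. With Jensen's inequality this gives

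$$
\mathbb E_TF_1^2\le\sum_a\mathbb E\phi_a^2+\sum_{a\ne c}\mathbb E(\partial_c\phi_a)^2 .
$$

Removing one pair from $S$ leaves a uniform set of size $n_1-1$, and the pair is uniform in its complement. So $\mathbb E\phi_a^2\lesssim A_{n_1-1}/n$.

Removing two pairs leaves a uniform set $S'$ of size $n_1-2$, with the pairs uniform in its complement. The quantity $2\partial_c\phi_a$ is a signed sum of four differences $b_i(S'+j)-b_i(S')$, with $i$ in pair $a$ and $j$ in pair $c$. So $\mathbb E(\partial_c\phi_a)^2\lesssim B_{n_1-2}/n^2$. Summing proves the lemma. ∎

**Lemma 5.** *Let $\bar p=\max(p,n^{3/4})$. For a fixed fitting set $S$ of size $k$, let $R_S=kG_S^{-1}-I$. Then $\mathbb E\|R_S\|_F^2\prec\bar p^2/n$, and for $j\in S$,*

$$
\mathbb E\Big|\frac kn(g_j-\theta_S)-d_j\Big|^r\prec\bar p^{5/2}/n^3 .
$$

*Proof.* Let $\Xi=G_S/k-I$. The matrix $(I+\Xi)^{-1}$ has bounded norm, and

$$
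R_S=-(I+\Xi)^{-1}\Xi=-\Xi+\Xi(I+\Xi)^{-1}\Xi .
$$

Since $R_S$ is also bounded, it follows that

$$
|(R_S)_{aa}|+(R_S^2)_{aa}\lesssim|\Xi_{aa}|+\sum_{b\ne a}\Xi_{ab}^2 .
$$

By (A.13), $\|\Xi_{aa}\|_{L^r}\lesssim n^{1/r-1}$. For $b\ne a$, the entry $\Xi_{ab}$ is an average of independent symmetric variables with finite moments of order $2r$. The Khintchine and Minkowski inequalities give $\|\Xi_{ab}\|_{L^{2r}}\lesssim n^{-1/2}$. The right side above thus has $L^r$ norm $\prec n^{-1/3}+p/n\lesssim\bar p/n$. Summing over $a$ gives

$$
\mathbb E\|R_S\|_F^2\prec\bar p^2/n,\qquad\sum_a\mathbb E|(R_S)_{aa}|^r\prec\bar p^{5/2}n^{-3/2}.
$$

Finally, with $R=R_{S-j}$,

$$
(k-1)(g_j-\theta_{S-j})=nd_j+z_j'Rz_j-\operatorname{tr}R .
$$

By Lemma 1(b),
$$\mathbb E|z_j'Rz_j-\operatorname{tr}R|^r\prec\bar p^{5/2}n^{-3/2}+(\bar p^2/n)^{3/4},$$
and the first term dominates because $\bar p\ge n^{3/4}$. Divide the identity by $n$. Replacing $k-1$ by $k$ and $\theta_{S-j}$ by $\theta_S$ then adds $O((1+h_j)/n)$, whose $r$th moment is within the stated bound. ∎
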